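# How Smooth Must Value Updates Be? Tight Rates for Natural Policy Gradient in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how slowly the value estimates must move for independent natural policy gradient (Hedge at every state) to solve two-player zero-sum Markov games. Consider $T$ iterations with a standard step size $\eta$ and value learning rate $\beta_t=t^{-b}$, $0\le b<1$, on games with a fixed horizon $H$ and $A=\mathrm{poly}(T)$ actions. We prove that the worst-case Nash gap of the state-wise average policy is
$$\Theta\Big(\min\Big\{1,\ T^{(1-b)(H-1)}\cdot\frac{\log A}{\eta T}\Big\}\Big),$$
and that the same formula holds for optimistic Hedge. Separating the timescales of policies and values is therefore not enough: with $\eta=T^{-1/2}$, the gap vanishes if and only if $b>1-\frac1{2(H-1)}$. Our lower bound also shows that, under the usual rate $(H+1)/(H+t)$, removing the weights from weighted optimistic FTRL makes its dependence on $H$ superpolynomial. Finally, in discounted games with any fixed discount factor, the worst-case gap is constant for every $b<1$, whereas $b=1$ converges.

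## 1 Introduction

Many algorithms for zero-sum Markov games run a no-regret learner at each state and feed it value estimates that are updated with a learning rate $\beta_t$. Zhang, Liu, Wang, Xiong, Li and Bai [18] gave a general framework for such algorithms. They proved convergence whenever the learners have small regret *with respect to the weights that the value update places on past iterations*. Their Follow-The-Regularized-Leader (FTRL) and optimistic FTRL (OFTRL) algorithms accordingly discount old payoffs at the rate $\beta_t$.

They also compared weighted FTRL numerically with Independent Natural Policy Gradient (INPG), and attributed the poor performance of INPG to its eager value updates ($\beta_t=1$). The two algorithms differ in a second respect, since INPG weights all past payoffs equally. This suggests a question: *if the policy update of INPG is left as it is, how smooth must the value updates be?*

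Two-timescale reasoning suggests that it should suffice for values to move more slowly than policies, that is, $\beta_T\ll\eta$. This turns out to be correct only for $H=2$. The relevant quantity is $K=T\beta_T$, roughly the number of times the value estimate renews its memory during the run. In the worst case, every layer multiplies the error by $K$. We prove the following.

- **Upper bound (Section 3).** With $\beta_t=t^{-b}$, both Hedge and optimistic Hedge achieve Nash gap $O_{H,b}(K^{H-1}\log A/(\eta T))$ at standard step sizes.
- **Matching lower bound (Section 4).** This rate is tight up to a factor depending only on $H$ and $b$, once $A$ exceeds a polynomial in $K$. The lower bound is our main result. It holds for every non-increasing schedule, every $\eta\le1$, and every averaging rule with non-decreasing weights.
- **Consequences (Sections 4.1 and 4.2).** We obtain the thresholds below, a superpolynomial separation in $H$ between weighted and unweighted OFTRL, and a dichotomy for discounted games.

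| Policy update | Step size | Worst-case gap vanishes for $\beta_t=t^{-b}$ |
|---|---|---|
| Weighted FTRL (from [18]) | $T^{-1/2}$ | if $b>\frac12$, for every $H$ |
| Hedge | $T^{-1/2}$ | if and only if $b>1-\frac1{2(H-1)}$ |
| Optimistic Hedge | $1/(8H)$ | if and only if $b>1-\frac1{H-1}$ |

### 1.1 Related work

**Smooth value updates.** The rate $\alpha_t=(H+1)/(H+t)$ is due to Jin et al. [9], and Nash V-learning [2] combines it with weighted FTRL. Yang and Ma [16] improved the analysis in [18] to $O(H^5\log A/T)$ for weighted OFTRL. Recent algorithms for general-sum games use the same weights [17]. Cen et al. [5] also match the two memories, through entropy regularization. Slow value updates are known to stabilize best-response dynamics [11], fictitious play [13] and optimistic gradient descent/ascent [15]. These results do not cover unregularized, unweighted Hedge.

**Unweighted no-regret learners in game trees.** The closest work concerns the two ends of our range, in simultaneous-move tree search. Lisý et al. [12] and Kovařík and Lisý [10] prove asymptotic convergence when values are averaged uniformly. Without averaging, [10] constructs a special no-regret learner that fails. Fiez et al. [8] show that time averages can fail when a zero-sum game is varied periodically from outside. We know of no earlier tight rate for intermediate schedules.

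**Hard instances for exponential weights.** Our "fuse" uses the slow forgetting of FTRL in $2\times2$ games, which Cai et al. [4] identified as an obstacle to last-iterate convergence. A related weakness appears in [3]. Dagan et al. [7] use a cascade of oscillators to force large regret in three-player general-sum games. In our games the per-state regrets obey their usual bounds, and the *average* policy fails because of how value errors propagate.

## 2 Preliminaries

We use the episodic, full-information setting of [18]. A game has horizon $H\ge2$, a finite state space, initial state $s_1$, transitions $\mathbb P_h$, and rewards $r_h(s,a,b)\in[0,1]$ paid to the max-player. Each player has at most $A$ actions, where $A\ge3$.

**Nash gap.** Let $V_h^\star,Q_h^\star$ be the Nash value functions, and let $\dagger$ denote a best response. For Markov policies $(\mu,\nu)$, define
$$\mathrm{NEGap}(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1),\qquad \mathrm{gap}_h(s)=\max_a[Q_h^\star\nu_h](s,a)-\min_b[(Q_h^\star)^\top\mu_h](s,b).$$
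These satisfy
$$\mathrm{gap}_1(s_1)\le \mathrm{NEGap}(\mu,\nu)\le 2\sum_{h=1}^H\max_s \mathrm{gap}_h(s).\tag{1}$$
The first inequality follows from $Q_1^{\mu,\dagger}\le Q_1^\star\le Q_1^{\dagger,\nu}$, and the second from [18, Lemma C.1].

**Schedules.** A *schedule* is a positive non-increasing sequence $\{\beta_t\}$ with $\beta_1=1$. It is *regular* if $1/\beta_{t+1}\le1/\beta_t+1$. Both $\alpha_t$ and $t^{-b}$, $b\in[0,1]$, are regular. We write
$$\beta_t^i=\beta_i\prod_{j=i+1}^t(1-\beta_j),\qquad K=T\beta_T,\qquad \bar K=\sum_{t=1}^T\beta_t .$$
The weights $\beta_t^1,\dots,\beta_t^t$ sum to one. For $\beta_t=t^{-b}$ with $b<1$, we have $K=T^{1-b}\le\bar K\le K/(1-b)$. More generally, $\bar K\le K(1+\log T)$ whenever $t\beta_t$ is non-decreasing.

## 3 Unweighted policy updates with smooth value updates

We study the following instance of the framework of [18]. The parameter $\omega$ selects Hedge ($\omega=0$) or optimistic Hedge ($\omega=1$). INPG is the case $\omega=0$, $\beta_t=1$.

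> **Algorithm 1.** For $t=1,\dots,T$ and $h=H,\dots,1$, at every state:
>
> **Policy update** (terms with index $0$ are zero):
> $$\mu_h^t(a|s)\propto\exp\Big(\eta\Big[\sum_{i<t}Q_h^i\nu_h^i+\omega\,Q_h^{t-1}\nu_h^{t-1}\Big](s,a)\Big),$$
> $$\nu_h^t(b|s)\propto\exp\Big(-\eta\Big[\sum_{i<t}(Q_h^i)^\top\mu_h^i+\omega\,(Q_h^{t-1})^\top\mu_h^{t-1}\Big](s,b)\Big).$$
> **Value update** (with $g_{H+1}^t=0$):
> $$Q_h^t=(1-\beta_t)Q_h^{t-1}+\beta_t\,(r_h+\mathbb P_hg_{h+1}^t),\qquad g_h^t(s)=[(\mu_h^t)^\top Q_h^t\nu_h^t](s).$$
> **Output** the state-wise averages $\bar\mu=\frac1T\sum_t\mu^t$ and $\bar\nu=\frac1T\sum_t\nu^t$.

Unrolling the value update gives
$$Q_h^t=r_h+\mathbb P_hV_{h+1}^t,\qquad V_h^t=\sum_{i\le t}\beta_t^i\,g_h^i .$$
We write $G_h^t=\sum_{i\le t}g_h^i$ for the cumulative payoff at a state.

### 3.1 Theoretical guarantee

The guarantee of [18] requires weighted regret bounds, which Algorithm 1 does not provide. Its unweighted regret bounds give the following.

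**Theorem 1 (Upper bound).** *Let the schedule be regular. Suppose that either $\omega=0$ and $\eta\le\sqrt{\log A/T}$, or $\omega=1$ and $\eta\le1/(8H)$. Then in every game,*
$$\mathrm{NEGap}(\bar\mu,\bar\nu)\le 5H^2\,(7\bar K)^{H-1}\,\frac{\log A}{\eta T}.$$

**Proof overview.** The two players' regret bounds control the *signed* cumulative error $G_h^t-tV_h^\star$. The layer above is sensitive to the sum of the *absolute* errors $\|V_h^t-V_h^\star\|_\infty$. Summation by parts converts one into the other at the cost of a factor $2\bar K$, once per layer. The proof is in Appendix B.

## 4 A matching lower bound

The loss in this argument can occur at all layers of a single game.

**Theorem 2 (Lower bound).** *For every $H\ge2$ there is $c_H>0$ with the following property. For every schedule, $\omega\in\{0,1\}$, $\eta\in(0,1]$, $T\ge1$ and $A\ge3$, there is a game with horizon $H$, at most $A$ actions per player and at most $K+1$ states per layer, in which*
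$$\mathrm{NEGap}(\bar\mu,\bar\nu)\ \ge\ c_H\min\Big\{1,\ \min\{K,A^{c_H}\}^{H-1}\,\frac{\log A}{\eta T}\Big\}.$$
*The same bound holds for every state-wise average with non-decreasing weights, including the last iterate.*

For regular schedules this also covers the output weights $\beta_T^t$ of [18]. The bound depends on the schedule only through $\beta_T$, so it is not caused by large learning rates early in the run.

**Proof overview.** Divide the run into $N$ blocks, each somewhat longer than the memory $1/\beta_T$. We can take $N$ of order $K$. Call a state a *pulse* of height $E$ if its cumulative error stays near zero, except that it rises to $E$ in one prescribed block and falls back in the next. The value update passes such an excursion to the parent almost unchanged. The construction has three parts.

1. **The pump.** The max-player chooses among children that pulse in consecutive blocks, and Hedge selects child $j$ during block $j$. That choice exposes one action of the min-player to the rising edge of pulse $j+1$. The max-player moves on before the pulse falls. The min-player therefore accumulates a spurious preference of order $NE$.
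2. **The fuse.** An additional binary choice of the max-player releases this preference at a prescribed time. The parent thus becomes a pulse of height of order $NE$.
3. **The root.** A final pump makes the min-player prefer an action that is strictly dominated under $Q_1^\star$.

The last layer supplies pulses of height of order $\log A/\eta$, and there are $H-1$ pumps above it. The proof is in Appendix C.

### 4.1 Examples

**Example 1 (Polynomial schedules).** Fix $H$, $b\in[0,1)$ and $C\ge1/c_H$. Let $\beta_t=t^{-b}$ and $A=\lceil T^C\rceil$. By Theorems 1 and 2, the worst-case gap of Algorithm 1 is
$$\Theta\big(\min\{1,\ T^{(1-b)(H-1)-1/2}\log T\}\big)\quad\text{for }\omega=0,\ \eta=T^{-1/2},$$
$$\Theta\big(\min\{1,\ T^{(1-b)(H-1)-1}\log T\}\big)\quad\text{for }\omega=1,\ \eta=1/(8H).$$
This gives the thresholds in the introduction. For instance, Hedge with $H=3$ and $b=3/4$ has a constant worst-case gap, although $\beta_T/\eta=T^{-1/4}$. ◇

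**Example 2 (Restoring the weights).** Let $0<b<1$. By [18, Lemma B.2], FTRL weighted by $\beta_t^i$ has weighted regret at most $R_t=O_{H,b}(\beta_t\log A/\eta+\eta)$. By [18, Theorem 2], its output then has gap
$$O\Big(HR_T+H^2c_\beta^H\,\frac{\log T}{T}\sum_{t\le T}R_t\Big),\qquad c_\beta=\sup_i\sum_{t\ge i}\beta_t^i .$$
Lemma A.1(c) shows that $c_\beta$ is finite. With $\eta=T^{-1/2}$, the gap is $\widetilde O(T^{1/2-b})$ for every fixed $H$. So matching the two memories removes the horizon from the exponent. ◇

**Example 3 (The standard schedule).** Let $\beta_t=\alpha_t$ and $T\ge H$, so that $H/2\le K\le H+1$. Fix $n\ge1$. For $H>n$, apply Theorem 2 with horizon $n+1$ and append layers with constant rewards. We obtain a game with $H^{O_n(1)}$ states and actions in which
$$\mathrm{NEGap}(\bar\mu,\bar\nu)=\Omega_n\big(\min\{1,\ H^n/(\eta T)\}\big).$$
Since $n$ is arbitrary, no choice of $\eta\le1$ gives unweighted OFTRL a guarantee of the form $\mathrm{poly}(H,\log A,\log T)/T$. Weighted OFTRL has one [16, Theorem 1]. ◇

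### 4.2 Extension to discounted games

In a game with discount factor $\gamma$, use the same policy update with
$$Q^t=r+\gamma\mathbb PV^{t-1},\qquad V^t=(1-\beta_t)V^{t-1}+\beta_tg^t,\qquad V^0=0.$$
Discounting costs our construction only a constant per layer, while each layer gains a power of $T$.

**Theorem 3 (Discounted games).** *Fix $\gamma\in(0,1)$ and let $\beta_t=t^{-b}$.*

*(a) If $0\le b<1$, there are $c,C>0$ depending only on $(b,\gamma)$ with the following property. For all $T\ge2$, $\omega\in\{0,1\}$ and $\eta\in(0,1]$, some game with at most $T^C$ states and actions has $\mathrm{NEGap}(\bar\mu,\bar\nu)\ge c$.*

*(b) If $b=1$, $\omega=0$ and $\eta=T^{-1/2}$, every game has $\mathrm{NEGap}(\bar\mu,\bar\nu)=O_\gamma(T^{-(1-\gamma)/2}\log A)$.*

The proof is in Appendix D.

## 5 Conclusion

When the policy update remembers the whole run and the value update remembers a $1/K$ fraction of it, the worst-case error grows by a factor of order $K$ per layer. The weights in FTRL and OFTRL prevent this amplification.

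Our results concern guarantees that are uniform over games, as in [16, 18]. The hard game depends on $T$, $\eta$ and the schedule, and its size grows with $K$. We do not determine the asymptotic threshold for a single fixed game, the tight rate when the number of actions is bounded, or the tight rate for plain Hedge when $\eta\gg\sqrt{\log A/T}$.

## Appendix A: Technical tools

**Lemma A.1 (Properties of the value update).** *For a real sequence $g^t$, let $V^t=\sum_{i\le t}\beta_t^ig^i$, $G^t=\sum_{i\le t}g^i$ and $U^t=\sum_{i\le t}V^i$.*

*(a) For every schedule and $t\le T$, $|G^t-U^t|\le2\max_i|g^i|/\beta_T$.*

*(b) For a regular schedule, $\beta_t^i$ is non-decreasing in $i$, and $|V^t|\le2\beta_t\max_{i\le t}|G^i|$.*

*(c) For $\beta_t=t^{-b}$ with $0\le b<1$, $c_\beta\le1/(2-2^b)$.*

*Proof.* Let $\tau_t=1/\beta_t$. Then $g^t-V^t=(\tau_t-1)(V^t-V^{t-1})$, so
$$G^t-U^t=(\tau_t-1)V^t-\sum_{i<t}(\tau_{i+1}-\tau_i)V^i.\tag{2}$$
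Part (a) follows because $\tau_t$ is non-decreasing and $|V^i|\le\max_j|g^j|$.

For (b), $\beta_t^{i+1}-\beta_t^i$ is a nonnegative multiple of $1+\tau_i-\tau_{i+1}\ge0$. Now use $V^t=\beta_tG^t-\sum_{i<t}(\beta_t^{i+1}-\beta_t^i)G^i$.

For (c), let $g$ be the indicator of one round. Since $\tau_{i+1}-\tau_i\le2^b-1$, (2) gives $1-U^t\ge-(2^b-1)U^t$. ∎

In the next two lemmas, $P^t=P^0+\sum_{i\le t}v^i$ are vectors, $v^0=0$, and $\pi^t=\mathrm{softmax}(\eta(P^{t-1}+\omega v^{t-1}))$.

**Lemma A.2 (Regret bounds; [6, Theorem 2.2], [14], [18, Lemma B.3]).** *Let $P^0=0$, and let the $v^i$ have at most $A$ entries, all in $[0,H]$. The regret $\max_a\sum_{i\le t}(v^i_a-\langle\pi^i,v^i\rangle)$ is at most*
$$\frac{\log A}\eta+\frac{\eta H^2t}8\quad\text{if }\omega=0,$$
$$\frac{\log A}\eta+\eta\sum_{i=1}^t\|v^i-v^{i-1}\|_\infty^2-\frac1{8\eta}\sum_{i=2}^t\|\pi^i-\pi^{i-1}\|_1^2\quad\text{if }\omega=1.$$

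**Lemma A.3 (Potential identity).** *Let $\eta=1$, $\|v^i\|_\infty\le v$, and $\Phi(P)=\log\sum_ae^{P_a}$. Then*
$$\Big|\sum_{i\le t}\langle\pi^i,v^i\rangle-\Phi(P^t)+\Phi(P^0)\Big|\le4tv^2 .$$

*Proof.* By the mean value theorem, $\Phi(P^i)-\Phi(P^{i-1})=\langle\mathrm{softmax}(P^{i-1}+\xi v^i),v^i\rangle$ for some $\xi\in[0,1]$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so this distribution is within $4v$ of $\pi^i$. ∎

## Appendix B: Proof of Theorem 1

Let $\delta_h^t=\|Q_h^t-Q_h^\star\|_\infty$, $\Delta_h=\sum_{t\le T}\delta_h^t$ and $R=H^2\log A/\eta$. All Q-values lie in $[0,H]$.

**Bounding the regrets.** Fix $(h,s,t)$, and let $\mathrm{Reg}_\mu,\mathrm{Reg}_\nu$ be the unweighted regrets at $(h,s)$ through round $t$. We claim that
$$\max\{\mathrm{Reg}_\mu,\mathrm{Reg}_\nu\}\le R+2\Delta_h.\tag{3}$$
For $\omega=0$, this is immediate from Lemma A.2.

For $\omega=1$, we use the approximate nonnegativity argument of Yang and Ma [16], which builds on [1]. Let $\Pi_\mu=\sum_{i=2}^t\|\mu_h^i(\cdot|s)-\mu_h^{i-1}(\cdot|s)\|_1^2$, and define $\Pi_\nu$ likewise. For $i\ge2$ we have $\|Q_h^i-Q_h^{i-1}\|_\infty^2\le H(\delta_h^i+\delta_h^{i-1})$. Lemma A.2 and $\eta\le1/(8H)$ therefore give
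$$\mathrm{Reg}_\mu\le Z+\frac{\Pi_\nu}{32\eta}-\frac{\Pi_\mu}{8\eta},\qquad Z=\frac{\log A}\eta+\eta H^2+\frac{\Delta_h}2,$$
and symmetrically for $\nu$. Using Nash policies as comparators gives $\mathrm{Reg}_\mu+\mathrm{Reg}_\nu\ge-2\Delta_h$. Hence $(\Pi_\mu+\Pi_\nu)/(32\eta)\le\frac23(Z+\Delta_h)$. Each regret is then at most $\frac53Z+\frac23\Delta_h\le R+2\Delta_h$.

**Recursion for the value errors.** Comparing each player with its Nash policy in (3) gives
$$|G_h^t(s)-tV_h^\star(s)|\le R+3\Delta_h.\tag{4}$$
Lemma A.1(b), applied to $g_h^t(s)-V_h^\star(s)$, yields $\delta_{h-1}^t\le2\beta_t(R+3\Delta_h)$. Since $\bar K\ge1$,
$$R+3\Delta_{h-1}\le7\bar K(R+3\Delta_h).$$
As $\Delta_H=0$, we get $R+3\Delta_h\le(7\bar K)^{H-h}R$.

**The output policy.** For $(\bar\mu,\bar\nu)$, the regrets through round $T$ give
$$T\cdot\mathrm{gap}_h(s)\le\mathrm{Reg}_\mu+\mathrm{Reg}_\nu+2\Delta_h\le2(R+3\Delta_h).$$
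By (1), $\mathrm{NEGap}\le\frac{4R}T\sum_h(7\bar K)^{H-h}\le5(7\bar K)^{H-1}R/T$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Conventions

In this appendix, $O(\cdot)$ hides only absolute constants, and $\varepsilon$ is smaller than a suitable absolute constant. For an integer $N$ to be chosen later, put
$$W=T/N,\qquad L=\tfrac14\log A,\qquad \ell=1+2\log N,$$
$$\Lambda(u)=\max\{0,1-|u|\},\qquad\psi(u)=\min\{2,\max\{0,8u-4\}\}.$$
Thus $\Lambda$ is a tent, and $\psi$ rises from $0$ to $2$ on $[\frac12,\frac34]$. We will construct $n$ layers under the conditions
$$N\ge\Gamma,\qquad W\ge\Gamma/\beta_T,\qquad L\ge\Gamma\log N,\qquad N^nL\le\eta T/\Gamma,\tag{5}$$
where the constant $\Gamma$ is chosen last and is sufficiently large.

**Units.** Write each reward as $\frac12+\tilde r/\eta$, with $|\tilde r|\le\eta/2$. The constant $\frac12$ affects neither policies nor gaps. We therefore work with rewards $\tilde r$ and step size $1$, and divide the final gap by $\eta$. A *null state* has $\tilde r=0$ and leads only to null states.

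**Components.** Each action set is $[m]^3$ with $m=\lfloor A^{1/3}\rfloor$. At each state, a coordinate is either ignored or mapped to the value of a *component*, which is a bit or an index. Each $Q^t$ will be a sum of terms involving at most one component per player. The policies are then product distributions, and each component is distributed as
$$\mathrm{softmax}(P^{t-1}+\omega v^{t-1}),\qquad P^t=P^0+\sum_{i\le t}v^i .$$
Here $v^i$ lists the owner's expected payoffs from the terms containing that component. The entry $P_j^0$ is the logarithm of the number of elements of $[m]$ mapped to $j$. We call $P^t$ the *score*.

For a bit $z\in\{0,1\}$, the score means the scalar $P_1^t-P_0^t$, and $z^t$ denotes the probability that $z=1$. All score increments below have absolute value at most $1$. So a bit with score $P^t$ satisfies
$$P^{t-1}\le-\ell\ \Rightarrow\ z^t\le N^{-2},\qquad P^{t-1}\ge\ell\ \Rightarrow\ z^t\ge1-N^{-2}.\tag{6}$$

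Under (5), $m-1\ge e^L\ge N$. We can thus prescribe the initial score of a bit anywhere in $[-L,0]$, up to an error of $1$. An index with at most $N$ values can be given initial scores in $[0,1]$, up to a common shift.

**Definition C.1 (Pulse).** Let $C\ge1$ and $M=E/W$. A state is an *$(E,\varepsilon,C)$-pulse at $k$* if, for all $t\le T$:

- (P1) $|G^t-E\Lambda(t/W-k)|\le\varepsilon E$;
- (P2) $|g^t|\le2M$, and $|g^t|\le CE/T$ whenever $|t/W-k|\ge2$;
- (P3) $|V^\star|\le CE/T$.

### C.2 The fuse

Consider a state with a max-player bit $x$ and a min-player bit $y$, in which
$$Q^t=Mx(2y-1-\lambda)+(\text{terms involving neither }x\text{ nor }\lambda),\qquad M=E/W.$$
The first term is part of the reward, and $\lambda$ is a parameter that we will tune. The scores of $x$ and $y$ are
$$p^t=p^0+M\sum_{i\le t}(2y^i-1-\lambda),\qquad q^t=D^t-2M\sum_{i\le t}x^i,$$
where $D^t$ collects the initial score of $y$ and the contributions of the other terms. Let $f^t=Mx^t(2y^t-1-\lambda)$.

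**Lemma C.2 (Fuse).** *Let $1/\varepsilon\le k\le N-2$, $t_0=kW$, $W\ge1/\varepsilon$, $\varepsilon E\ge\ell$ and $p^0\in[-\ell-2,-\ell]$. Suppose that, for every $|\lambda|\le\frac14$, the score increments are at most $1$ in absolute value and*
$$D^t\le-\ell\ \text{ for }0\le t\le(\tfrac12-\varepsilon)t_0,\qquad|D^t-E\psi(t/t_0)|\le\varepsilon E\ \text{ for all }t.\tag{7}$$
*Then there is $\lambda=O(\varepsilon)$ for which the following hold.*

*(a) $\sum_{t\le T}\big|y^t-\mathbf 1\{t_0/2<t\le t_0\}\big|=O(\varepsilon t_0)$.*

*(b) Suppose also that the other terms, in both $Q^t$ and $Q^\star$, total at most $CE/T$ in absolute value, with $C\le N/2$. Suppose that the partial sums of $g^t-f^t$ are $O(\varepsilon E)$. Then the state is an $(E,O(\varepsilon),C+1)$-pulse at $k$.*

*Proof.* **Choosing $\lambda$.** Let $t_*$ be the first $t\ge1$ with $p^t\ge-\ell$, or $T$ if there is none. For $t\le t_*$, (6) gives $x^t\le N^{-2}$, and hence $0\le D^t-q^t\le2E/N\le2\varepsilon E$. By (7), for $t\le t_*$,
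$$q^t\le-\ell\ \text{ if }t\le(\tfrac12-\varepsilon)t_0,\qquad q^t\ge5\varepsilon E\ge\ell\ \text{ if }t\ge(\tfrac12+\varepsilon)t_0.\tag{8}$$
In particular, $p^t$ strictly decreases through $t_0/4$, so $t_*>t_0/4$. Summing its increments gives, uniformly in $\lambda$,
$$p^t=M\big(|t-t_0/2|-t_0/2-\lambda t\big)+O(\varepsilon Mt_0)\qquad\text{for }t\le\min\{t_*,t_0\}.\tag{9}$$
On $[t_0/4,3t_0/4]$ the main term is at most $-Mt_0/16$. Thus $t_*>3t_0/4$.

Put $t_1=\lfloor t_0-W\rfloor=t_0-O(\varepsilon t_0)$, and let $\lambda_0$ be a sufficiently large absolute multiple of $\varepsilon$. By (9), $t_*>t_1$ when $\lambda=\lambda_0$, and $t_*\le t_1$ when $\lambda=-\lambda_0$. The quantity $\max_{1\le t\le t_1}p^t$ is continuous in $\lambda$, so it equals $-\ell$ for some $|\lambda|\le\lambda_0$. Fix this $\lambda$.

If $t_*<t_1$, then (8) would give $p^{t_*+1}>-\ell$, a contradiction. Hence
$$t_*=t_1,\qquad p^{t_1}=-\ell,\qquad q^{t_1}=2E+O(\varepsilon E).$$

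**The release.** For $t\ge t_1$ we have $|D^t-2E|\le\varepsilon E$. We use $\ell/M\le\varepsilon W$ and two consequences of (6):

- The score $p$ rises by $M(1+O(\varepsilon))$ per round while $q\ge\ell$, and falls at that rate while $q\le-\ell$. It never moves by more than $5M/4$ in one round.
- The difference $D-q$ never decreases, and grows by at most $2M$ per round. It grows by $2M(1+O(\varepsilon))$ per round while $p\ge\ell$.

Let $t_2$ be the first time after $t_1$ at which $q<\ell$. Until then $p$ rises, and it exceeds $\ell$ after $O(\varepsilon W)$ rounds. It follows that $t_2=t_0+O(\varepsilon W)$ and $p^{t_2}=E+O(\varepsilon E)$.

The score $p$ now stays above $\ell$ for at least $W/2$ rounds. So within $O(\varepsilon W)$ rounds, $q$ drops below $-\ell-2\varepsilon E$. Afterwards $q\le-\ell$ permanently, because $D-q$ cannot decrease and $D$ varies by at most $2\varepsilon E$. Therefore $p$ falls for the rest of the run, crossing $[-\ell,\ell]$ at times $t_0+W+O(\varepsilon W)$. Together with (8), this proves (a).

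**The payoff.** Outside $O(\varepsilon W)$-neighborhoods of $t_0-W$, $t_0$ and $t_0+W$, we have shown that:

- $f^t=M(1+O(\varepsilon))$ on $(t_0-W,t_0]$;
- $f^t=-M(1+O(\varepsilon))$ on $(t_0,t_0+W]$;
- $|f^t|\le2MN^{-2}\le2\varepsilon E/T$ elsewhere.

Also $|f^t|\le5M/4$ always. With the hypotheses of (b), this gives (P1) and (P2). The matrix game $Mx(2y-1-\lambda)$ has value zero, with saddle point $x=y=0$. This gives (P3). ∎

### C.3 The pump

Let $k\le N$, $t_0=kW$ and $J=\mathbb Z\cap[k/2,3k/4]$. Suppose that the next layer contains an $(E,\varepsilon,C)$-pulse $s_j$ at each $j\in J\cup(J+1)$. Write $V_j^t$ for its value estimate, and $M=E/W$.

A *pump* is a state with a max-player index $j\in J$ and a min-player bit $y$. It moves to $s_j$ with probability $\frac12$, to $s_{j+1}$ with probability $\theta(1-y)$, and otherwise to the null state. The index has initial scores in $[0,1]$ and does not affect the reward. Let $\pi^t$ be its distribution. The transitions contribute the score increments
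$$v_j^t=\tfrac12V_j^t+\theta(1-y^t)V_{j+1}^t\quad\text{to }j,\qquad d^t=\theta\sum_{j\in J}\pi_j^tV_{j+1}^t\quad\text{to }y.$$

**Lemma C.3 (Pump).** *Suppose $0<\theta\le\varepsilon/C$, $k\ge C/\varepsilon$, $\varepsilon W\ge1/\beta_T$ and $\varepsilon E\ge\ell$. Put $E'=\theta kE/16$. For every sequence $y^t\in[0,1]$:*

*(a) $\sum_{i\le t}d^i=E'\psi(t/t_0)+O(\varepsilon E')$ for all $t$;*

*(b) $|d^t|\le\varepsilon E/T$ for $t\le t_0/2-2W$;*

*(c) $\sum_{i\le t}\langle\pi^i,v^i\rangle=O(E+TM^2)$ for all $t$.*

*Proof.* The value estimates are averages of past payoffs, so (P2) gives
$$|V_j^t|\le2M\ \text{ always},\qquad|V_j^t|\le CE/T\ \text{ for }t\le(j-2)W.\tag{10}$$
This proves (b). Next apply Lemma A.1(a) to the sequences $g_j^t$, $|g_j^t|$ and $\max_j|g_j^t|$. Its error is at most $4M/\beta_T\le4\varepsilon E$, so (P1) and (P2) give
$$\sum_{i\le t}V_j^i=E\Lambda(t/W-j)+O(\varepsilon E),\qquad\sum_{t\le T}|V_j^t|=O(CE),\qquad\sum_{t\ge(3k/4+3)W}\max_j|V_j^t|=O(CE).\tag{11}$$

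Since $\theta C\le\varepsilon$, the score of $j$ is $\frac E2\Lambda(t/W-j)+O(\varepsilon E)$, whatever the sequence $y^t$. Lemma A.3 now gives (c).

For (a), let block $j$ consist of the rounds with $-\frac12<t/W-j\le\frac12$. The input to the softmax in round $t$ differs from the score by $O(M)=O(\varepsilon E)$. If $|t/W-j|\le\frac12-\xi$, then $j$ leads every other index by at least $\xi E-O(\varepsilon E)$. Thus in all but $O(\varepsilon W)$ rounds of block $j$, the lead is at least $\ell$, and $\pi_j^t\ge1-Ne^{-\ell}\ge1-\varepsilon$. Consequently, for $j\in J$,
$$\sum_{t\in\text{block }j}d^t=\theta\sum_{t\in\text{block }j}V_{j+1}^t+O(\theta\varepsilon E)=\frac{\theta E}2+O(\theta\varepsilon E).$$

By time $t$, the number of completed blocks with index in $J$ is $\frac k8\psi(t/t_0)+O(1)$. By (10) and (11), an incomplete block and all rounds outside these blocks together contribute $O(\theta CE)$. This is $O(\varepsilon E')$ because $C\le\varepsilon k$, and (a) follows. ∎

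### C.4 Pulses at every depth

**Proposition C.4.** *For every $n\ge1$ and $\varepsilon,\sigma\in(0,1)$, there are $c\in(0,1]$, $C\ge1$ and $\Gamma$ with the following property. Under (5), there are $n$ layers of at most $N$ states each, whose first layer contains a $(cN^{n-1}L,\varepsilon,C)$-pulse at every integer $k\in[\sigma N,N-2]$.*

*Proof.* It suffices to achieve accuracy $O(\varepsilon)$ for all small $\varepsilon$. The constants $c,C$ will not depend on $\Gamma$. Increasing $\Gamma$ makes $k$, $W\beta_T$ and $E/\ell$ arbitrarily large, and makes $M/\eta$ and $L/(\eta T)$ arbitrarily small. This ensures $|\tilde r|\le\eta/2$, the bound on score increments, and the size conditions of Lemmas C.2 and C.3. Write $t_0=kW$ and $u=t/t_0$.

**Base case.** Put $E=\varepsilon\sigma L$. The max-player has bits $x,z_1,z_2$ and the min-player has bits $y,z_1',z_2'$. The reward is
$$\tilde r=Mx(2y-1-\lambda)+\frac{8E}{t_0}(1-y)(z_1-z_2)+\frac L{t_0}(z_1+z_2-z_1'-z_2').$$
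The bits $z_1,z_2$ act as timers that replace the pump, and $z_1',z_2'$ cancel their payoffs. Prescribe these initial scores:

| $x$ | $y$ | $z_1$ | $z_2$ | $z_1'$ | $z_2'$ |
|---|---|---|---|---|---|
| $-\ell-1$ | $-2\varepsilon E$ | $-\frac L2-4E$ | $-\frac{3L}4+4E$ | $-\frac L2$ | $-\frac{3L}4$ |

Let $Y^t=t_0^{-1}\sum_{i\le t}(1-y^i)\in[0,1/\sigma]$. Up to errors of $1$, the scores of $z_1',z_2',z_1,z_2$ are
$$P_1'=L(u-\tfrac12),\quad P_2'=L(u-\tfrac34),\quad P_1=P_1'+8E(Y^t-\tfrac12),\quad P_2=P_2'-8E(Y^t-\tfrac12).$$
The terms containing $Y^t$ have absolute value at most $8\varepsilon L$. By (6), $z_1^t$ and $z_2^t$ are within $N^{-2}$ of $\mathbf 1\{u>\frac12\}$ and $\mathbf 1\{u>\frac34\}$, except when $u$ is within $O(\varepsilon)$ of the respective threshold. Hence, for every $\lambda$,
$$D^t=D^0+\frac{8E}{t_0}\sum_{i\le t}(z_1^i-z_2^i)=E\psi(u)+O(\varepsilon E).$$
For $u\le\frac12-O(\varepsilon)$, we also have $D^t\le-2\varepsilon E+1+8EN^{-2}\le-\ell$. So (7) holds with $\varepsilon$ replaced by an absolute multiple of itself. Choose $\lambda$ by Lemma C.2.

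The non-fuse terms total at most $3L/(\sigma T)=\frac3{\varepsilon\sigma^2}\cdot\frac ET$. Their expected payoff $g^t-f^t$ is the sum over the four timers of probability times score increment, with a minus sign for $z_1',z_2'$. Lemma A.3 gives
$$\sum_{i\le t}(g^i-f^i)=(P_1)_++(P_2)_+-(P_1')_+-(P_2')_++O\Big(1+\frac{L^2}{\sigma^2T}\Big).$$
The last term is $O(\varepsilon E)$ for large $\Gamma$.

By Lemma C.2(a), $Y^t=\min\{u,\frac12\}+(u-1)_++O(\varepsilon)$. Dropping this error changes the scores by $O(\varepsilon E)$, after which the positive parts cancel:

- for $u\le\frac12$, all four scores are nonpositive;
- for $\frac12\le u\le1$, $P_1=P_1'$ and $P_2=P_2'$;
- for $u\ge1$, all four are positive, and $P_1+P_2=P_1'+P_2'$.

The partial sums are therefore $O(\varepsilon E)$, and Lemma C.2(b) completes the base case.

**Inductive step.** Condition (5) for $n+1$ implies it for $n$. Take $(E,\varepsilon,C)$-pulses at all integers $j\in[\sigma N/2,N-2]$, with $E=cN^{n-1}L$. Put
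$$E'=\frac{\varepsilon\sigma}{16C}NE,\qquad M'=\frac{E'}W.$$
For each $k\in[\sigma N,N-2]$, build a pump with $\theta=16E'/(kE)\le\varepsilon/C$. Add a max-player bit $x$ and the reward
$$\tilde r=M'x(2y-1-\lambda)+\frac ETy .$$
Prescribe the initial score $-\ell-1$ for both $x$ and $y$.

Here $D^t=D^0+\sum_{i\le t}(d^i-E/T)$. Lemma C.3(b) gives $D^t\le-\ell$ for $t\le t_0/2-2W$. For large $\Gamma$ we have $E\le\varepsilon E'$, so Lemma C.3(a) gives $D^t=E'\psi(u)+O(\varepsilon E')$. Both statements hold for every $\lambda$. Thus (7) holds with height $E'$ and accuracy $O(\varepsilon)$.

By (10) and (P3), the non-fuse terms of $Q^t$ and $Q^\star$ total at most $3M=\frac{48C}{\varepsilon\sigma}\cdot\frac{E'}T$. By Lemma C.3(c), the partial sums of $g^t-f^t$ are
$$O(E+TM^2)=O\big(NE\,(1/N+M)\big),$$
which is $O(\varepsilon E')$ for large $\Gamma$. Lemma C.2(b) gives a pulse of height $E'$ at $k$. All the new states share the same lower layers. ∎

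### C.5 The root

Fix a small absolute $\varepsilon$, and apply Proposition C.4 with $n=H-1$ and $\sigma=\frac12$. Let $s_1$ be a pump over these pulses, with
$$k=N,\qquad\theta=\varepsilon/C,\qquad E'=\frac{\theta NE}{16}=\frac{\varepsilon c}{16C}N^{H-1}L .$$
Give it the reward $\tilde r=E'y/T$, and prescribe the initial score $0$ for $y$. By Lemma C.3(a), the score of $y$ is
$$E'\big(\psi(t/T)-t/T\big)+O(\varepsilon E')\ge E'/2\qquad\text{for }t\ge3T/4 .$$
So $y^t\ge\frac12$ for all $t>4T/5$. Any average with non-decreasing weights plays $y=1$ with probability at least $\frac1{10}$.

However, $y=1$ is strictly dominated. By (P3), for every $j$ and large $\Gamma$,
$$Q_1^\star(s_1,j,1)-Q_1^\star(s_1,j,0)\ge\frac{E'}T-\frac{\theta CE}T\ge\frac{E'}{2T}.$$
Hence $\mathrm{gap}_1(s_1)\ge E'/(20T)$. Returning to the original units and using (1),
$$\mathrm{NEGap}\ge\frac{E'}{20\,\eta T}=\Omega_H\Big(\frac{N^{H-1}\log A}{\eta T}\Big).\tag{12}$$

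It remains to choose $N$. The constant $\Gamma$ depends only on $H$. Let
$$N_*=\min\Big\{\frac K\Gamma,\ A^{1/(4\Gamma)},\ \Big(\frac{\eta T}{\Gamma L}\Big)^{1/(H-1)}\Big\},\qquad N=\lfloor N_*\rfloor .$$
For a small enough $c_H$, Theorem 2 follows once we exhibit a gap of $\Omega_H(\min\{1,N_*^{H-1}\log A/(\eta T)\})$. If $N\ge\Gamma$, then (5) holds and (12) does so.

Otherwise $N_*<\Gamma+1$. Take a game whose only nonzero reward is $\Delta=\min\{1,\log(A-1)/(\eta T)\}$, earned by one of the max-player's $A$ actions at $s_1$. That action has probability at most $\frac12$ in every round. Every average then has gap at least $\Delta/2$, which suffices. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Use the layered construction of Appendix C, with the last layer leading to an absorbing null state. A parent now receives $\gamma V_j^{t-1}$ in place of $V_j^t$, and $\gamma V_j^\star$ in place of $V_j^\star$.

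The children enter the proof only through (10), (11) and (P3). These remain true with $E$ replaced by $\gamma E$, since a delay of one round changes each sum by $O(\gamma M)=O(\varepsilon\gamma E)$. So Theorem 2 holds for every depth $H$, with a constant $c_{H,\gamma}$.

Choose $H$ with $(1-b)(H-1)\ge1$, and let $A=\lceil T^{1/c_{H,\gamma}}\rceil+2$. Then $A^{c_{H,\gamma}}\ge K$ and $K^{H-1}\log A\ge\eta T$, so the gap is at least $c_{H,\gamma}$.

**Part (b).** Here $V^t=G^t/t$. By Lemma A.2 with $H$ replaced by $1/(1-\gamma)$, all regrets are at most some $R=O_\gamma(\sqrt T\log A)$. Let
$$e_t=\|V^t-V^\star\|_\infty\le\frac1{1-\gamma},\qquad Z_t=R+\gamma\sum_{i=0}^te_i .$$
Since $\|Q^i-Q^\star\|_\infty\le\gamma e_{i-1}$, the argument for (4) gives $te_t\le Z_{t-1}$. Hence $Z_t\le(1+\gamma/t)Z_{t-1}$.

At $t_1=\lceil\sqrt T\rceil$ we have $Z_{t_1}=O_\gamma(\sqrt T\log A)$. Therefore
$$Z_T\le(T/t_1)^\gamma Z_{t_1}=O_\gamma\big(T^{(1+\gamma)/2}\log A\big).$$
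As in Appendix B, the duality gap of $(\bar\mu,\bar\nu)$ with respect to $Q^\star$ is at most $2Z_T/T$ at every state. The best-response Bellman operators are $\gamma$-contractions, so $\mathrm{NEGap}(\bar\mu,\bar\nu)\le4Z_T/((1-\gamma)T)$. ∎
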